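\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{notation}[equation]{Notation}
\numberwithin{equation}{section}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Jam}{\mathscr{J}}
\newcommand{\EP}{E_{\mathrm{PPT}}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\norm}[1]{\lVert#1\rVert}
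\newcommand{\step}[1]{\smallskip\noindent\underline{#1}:}

\title{On the Markov property and the multipartite entanglement of positive states over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In this work we determine how far a multi-time quantum state over time can be from a Markov chain. We assume that the systems are finite-dimensional and that the state over time (the iterated symmetric bloom, or pseudo-density matrix) is positive semidefinite. We prove that the conditional mutual information between past and future given the present is at most $\log\log(2d)+9$, where $d$ is the dimension of the present system. The bound depends neither on the number of times nor on the other dimensions, and its leading term is optimal. For a stationary process whose states over time are all positive, it follows that the $n$-step entropy is $S(\rho)+ns$ up to the same error, uniformly in $n$. Under the positivity assumption we also obtain an approximate chain rule, and an area law of order $\log\log d$ for the distillable entanglement across any instant. Despite these constraints, every multipartite quantum state is the positive state over time of a memoryless chain of measure-and-prepare channels, up to an arbitrarily small error and an encoding that can be performed and undone by local operations and classical communication.
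\end{abstract}

\section{Introduction}

A classical Markov chain $X_0,\dots,X_n$ can be read in two ways. It is the history of a single system, and it is also a joint distribution of $n+1$ variables that could just as well sit side by side. The absence of memory in the first reading fixes the entropies of the second. If $X_{k-1}$ has distribution $p$, and $f_x$ is the distribution of $X_k$ given $X_{k-1}=x$, then
\begin{eqnarray*}
\text{\underline{Markov property}}:&& I(X_{<k}:X_{>k}\,|\,X_k)=0,\\
\text{\underline{Chain rule}}:&& H(X_{\le k})-H(X_{<k})=\textstyle\sum_x p_xH(f_x),\\
\text{\underline{Linear growth}}:&& H(X_0,\dots,X_n)=H(X_0)+ns,
\end{eqnarray*}
where the last line is for a stationary chain with entropy rate $s$.

The quantum counterpart of the joint distribution is a \emph{state over time}. Given a state $\rho$ and channels $\E_1,\dots,\E_n$, it is a self-adjoint operator $R=\psi(\rho,\E_1,\dots,\E_n)$ of unit trace, built from iterated Jordan products~\cite{FuPa22,Fu23,LQDV}. For registers of qubits it is the pseudo-density matrix of Fitzsimons, Jones, and Vedral, which records the correlators of sequential Pauli measurements~\cite{FJV15}. In Ref.~\cite{FuPa23}, Fullwood and Parzygnat assigned to a one-step process the entropy $-\tr(R\log|R|)$ and derived from it a family of dynamical information measures. They closed by asking how this entropy behaves as the number of steps grows. The model they had in mind was the study of multipartite entanglement, area laws, and approximate Markov chains in many-body systems~\cite{ECP10,KaBr19}.

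Some hypothesis is needed if the classical laws are to survive at all. For a maximally mixed $d$-level system that is left alone and observed at three times, the conditional mutual information is already $\frac13(d^2-1)\log 2$ (cf.\ Example~\ref{ex:closed}). We take as our hypothesis the classical feature with which we began, namely that the history can also be read as a static state. In other words, we assume $R\ge0$. This is the static--dynamic duality of Ref.~\cite{FuPa23}, and following Ref.~\cite{FWPV} we call such a process \emph{dual}. Its entropy is then a von~Neumann entropy. The Markov property is still not automatic, because the map that appends a new time to $R$ is in general not a channel.

The results on dual processes that we know of concern two times. Song et al.\ found entangled two-qubit examples and bounded their negativity~\cite{SNREG}. Song and Parzygnat characterized the bipartite states that are states over time by means of a dephasing channel and the partial transpose~\cite{SoPa25}. Further constraints on the channel and on the singlet fraction appear in Refs.~\cite{TBP26,Ho26}. As for the entropy, Fullwood and Yang have characterized it axiomatically and proved its subadditivity for one-step processes with a qubit input~\cite{FuYa26}, while Ref.~\cite{FWPV} plots the mutual information of a qubit at three and four times. Multipartite entanglement in time has been studied for the Choi states of processes with memory~\cite{MSXPMG}, which are different objects.

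Our first result is that all three classical laws hold for dual processes up to the error
\begin{equation}\label{eq:L}
L(d)=\log\log(2d)+9 .
\end{equation}
In particular, if $A_k$ is the system at time $k$, then
\begin{equation}\label{eq:main}
0\le I(A_{<k}:A_{>k}\,|\,A_k)\le L(\dim A_k),
\end{equation}
however long and however large the past and the future may be (cf.\ Theorem~\ref{thm:markov}). If a stationary process is dual for every $n$, its entropy therefore lies between $S(\rho)+ns$ and $S(\rho)+ns+L(d)$ for all $n$ (cf.\ Corollary~\ref{cor:rate}). This answers the question of Ref.~\cite{FuPa23} for such processes. The distillable entanglement between $A_{<k}$ and $A_{\ge k}$ in a dual process is at most $2L(\dim A_k)$ (cf.\ Theorem~\ref{thm:area}). By comparison, a matrix product state of bond dimension $d$ can carry entanglement $\log d$ across a cut.

One might suspect from these bounds that dual processes are essentially classical, and that the double logarithm is an artifact. Our second result shows that neither is the case. Every state of $n+1$ parties can be encoded, reversibly under local operations and classical communication, so that it lies within any prescribed distance of the state over time of a dual process (cf.\ Theorem~\ref{thm:universal}). The channels of this process are measure-and-prepare, and they do not depend on the state. Thus every kind of multipartite entanglement is approximated by the history of a system that passes only classical information from one moment to the next. The same construction attains \eqref{eq:main} up to a term of order $\log\log\log d$ (cf.\ Theorem~\ref{thm:sharp}).

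Two ideas underlie the upper bounds. Dephasing turns a positive Jordan product of $X$ and $Y$ into $X^{1/2}YX^{1/2}$, and the entropy this adds is logarithmic in the spread of $\log X$. That spread grows with the length of the past. However, the future is attached to the past through a $d$-dimensional system only, and we show that the past can therefore be cut into slices of spread $O(\log d)$ at a bounded cost. The construction rests on a third idea. When the eigenvalues of one factor are widely separated, a Jordan product acts by left multiplication above the diagonal and by right multiplication below it. We arrange for this triangular operation to reproduce a coherent form of teleportation.

The text proceeds as follows. Section~\ref{S2} fixes notation and lists the standard inequalities we use. Section~\ref{S3} recalls multi-time states over time, and Section~\ref{S4} treats a single positive Jordan product. The entropy laws are proved in Section~\ref{S5} and the area law in Section~\ref{S6}. In Section~\ref{S7} we build a device that we call a relay, and in Section~\ref{S8} we use it to prove universality and optimality. Section~\ref{S9} lists what remains open, and Appendix~\ref{SA} contains two scalar estimates.

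\section{Preliminaries}\label{S2}

This section collects our conventions and the known facts on which the proofs rely.

\begin{notation}
A \define{system} is a finite-dimensional Hilbert space, and $AB$ denotes $A\otimes B$. A \define{channel} $A\to B$ is a completely positive trace-preserving map between the corresponding matrix algebras. Tensor factors that are identity operators or identity channels are omitted. The maximally mixed state on $A$ is $\pi_A$, and marginals are indicated by subscripts. We write $\norm{\cdot}$, $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\diamond$ for the operator, trace, Hilbert--Schmidt, and diamond norms. Logarithms are natural. The \define{Jordan product} is
\[
X\bullet Y=\tfrac12(XY+YX).
\]
\end{notation}

\begin{definition}
The \define{channel state} of $\E:A\to B$ is $\Jam[\E]=\sum_{i,j}\kb ij\otimes\E(\kb ji)$.
\end{definition}

The operator $J=\Jam[\E]$ is self-adjoint and satisfies
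\begin{equation}\label{eq:Jfacts}
\tr_BJ=\one,\qquad \tr_A(TJ)=\E(T),\qquad J^{T_B}\ge0,\qquad \norm J\le1 .
\end{equation}
The third relation is Choi's theorem. The fourth holds because $J$ is the image of the swap operator under the unital completely positive map $\E^*\otimes\id$ (see also Ref.~\cite[Lemma~2.7]{FuYa26}).

\begin{definition}
A channel is \define{measure-and-prepare} if it has the form $T\mapsto\sum_y\tr(M_yT)\beta_y$, where $\{M_y\}$ is a POVM and the $\beta_y$ are states. An operator on $AB$ is \define{separable} if it is a sum of tensor products of positive operators.
\end{definition}

\begin{remark}\label{rmk:mp}
The channel state of the channel above is $\sum_yM_y\otimes\beta_y$. Hence every separable $J$ with $\tr_BJ=\one$ is the channel state of a measure-and-prepare channel.
\end{remark}

\begin{definition}
The \define{entropy} of a self-adjoint operator $R$ of unit trace is $S(R)=-\tr(R\log|R|)$~\cite{FuPa23}. In terms of its marginals, we set $S(F|B)=S(BF)-S(B)$, $I(P:B)=S(B)-S(B|P)$, and $I(P:F|B)=S(F|B)-S(F|PB)$. The \define{transition entropy} of a state $\rho$ and a channel $\E$ is
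\[
h(\rho,\E)=-\tr\big(\rho\,\Jam[\E]\log|\Jam[\E]|\big).
\]
\end{definition}

The transition entropy is linear in $\rho$. For a classical channel it equals $\sum_xp_xH(f_x)$.

\begin{remark}[Standard inequalities]\label{rmk:tools}
For states we freely use strong subadditivity, data processing, the Gibbs variational principle, and the Araki--Lieb inequality $S(A)\le S(AB)+S(B)$~\cite{Wilde}. We also need the following results.
\begin{enumerate}[(a)]
\item (Golden--Thompson and Araki--Lieb--Thirring~\cite{Bhatia,Araki}.) For positive definite $X,Y$ and $r\ge1$,
\[
\tr e^{\log X+\log Y}\le\tr(XY)\qquad\text{and}\qquad \tr\big(X^{1/2}YX^{1/2}\big)^r\le\tr(X^rY^r).
\]
\item (Powers--St{\o}rmer~\cite{PoSt70}.) For $X,Y\ge0$, we have $\norm{X^{1/2}-Y^{1/2}}_2^2\le\norm{X-Y}_1$.
\item (Frank--Lieb~\cite{FrLi12}.) Let $\gamma$ be a finite mixture of pure states on $L^2(\mathbb R)$ given by Schwartz functions. If $\mathsf h_1$ and $\mathsf h_2$ are the differential entropies of the position $t$ and the momentum $-i\,d/dt$ in $\gamma$, then $S(\gamma)\le\mathsf h_1+\mathsf h_2-\log(2\pi)$.
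\item (Alicki--Fannes--Winter~\cite{Wi16}.) If two states on $AB$ differ by at most $\epsilon\le1$ in trace norm, then their values of $S(A|B)$ differ by at most $\epsilon\log\dim A+2\log2$.
\end{enumerate}
\end{remark}

\section{States over many times}\label{S3}

In this section we recall the multi-time symmetric bloom of Refs.~\cite{Fu23,LQDV} and give two examples.

\begin{definition}
An \define{$n$-step process} $(\rho,\E_1,\dots,\E_n)$ consists of a state $\rho$ on $A_0$ and channels $\E_k:A_{k-1}\to A_k$. We write $d_k=\dim A_k$, $J_k=\Jam[\E_k]$, $\rho_0=\rho$, and $\rho_k=\E_k(\rho_{k-1})$. Define operators $R_k$ on $A_0\cdots A_k$ by
\[
R_0=\rho,\qquad R_k=R_{k-1}\bullet J_k .
\]
The \define{state over time} of the process is $\psi(\rho,\E_1,\dots,\E_n)=R_n$. The process is \define{dual} if $R_n\ge0$.
\end{definition}

By \eqref{eq:Jfacts}, the marginal of $R_n$ on $A_{\le k}=A_0\cdots A_k$ is $R_k$, and its marginal on $A_k$ is $\rho_k$. The next lemma is a form of the associativity of the symmetric bloom~\cite{FuPa22,Fu23}. It says that the entire future is attached by one Jordan product.

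\begin{lemma}\label{lem:factor}
Let $Y_n=\one$ and $Y_k=J_{k+1}\bullet Y_{k+1}$, so that $Y_k$ is a self-adjoint operator on $A_{\ge k}$. Then
\[
R_n=R_k\bullet Y_k\qquad\text{and}\qquad\tr_{A_{>k}}Y_k=\one .
\]
The marginal of $R_n$ on $A_{\ge k}$ is $\rho_k\bullet Y_k=\psi(\rho_k,\E_{k+1},\dots,\E_n)$.
\end{lemma}

\begin{proof}
Expanding both sides shows that $(X\bullet J)\bullet Y=X\bullet(J\bullet Y)$ whenever $X$ and $Y$ commute. Since $R_k$ and $Y_{k+1}$ act on different systems, the first identity follows by downward induction on $k$. So does the second, by \eqref{eq:Jfacts}. Tracing out $A_{<k}$ gives $\rho_k\bullet Y_k$, and the first identity applied to the shorter process identifies this operator with its state over time.
\end{proof}

\begin{example}[Noisy processes are dual]
Every classical Markov chain is dual, and so is every sufficiently noisy quantum process, whatever its length. Suppose that all $d_k$ equal $d$, that $\norm{d\rho-\one}\le\frac12$, and that $\norm{dJ_k-\one}\le\frac14$ for all $k$. With $R_{-1}=1$, we claim that
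\[
\tfrac12R_{k-1}\otimes\pi_{A_k}\le R_k\le\tfrac32R_{k-1}\otimes\pi_{A_k}.
\]
This holds for $k=0$. Assume it up to $k$. The operator $T=dJ_{k+1}-\one$ commutes with $N=R_{k-1}\otimes\pi_{A_k}$, so $T'=R_k^{-1/2}TR_k^{1/2}$ satisfies
\[
\norm{T'}\le\norm{R_k^{-1/2}N^{1/2}}\,\norm T\,\norm{N^{-1/2}R_k^{1/2}}\le\tfrac{\sqrt3}4<\tfrac12 .
\]
The claim for $k+1$ follows from $dR_{k+1}=R_k^{1/2}\big(\one+\frac12(T'+T'^\dag)\big)R_k^{1/2}$.
\end{example}

\begin{example}[A closed system]\label{ex:closed}
Consider $(\pi,\id,\id)$ on $\mathbb C^d$ with $d\ge2$. The marginals on $A_1$, $A_0A_1$, and $A_1A_2$ all have entropy $\log d$~\cite[Theorem~5.1]{FuPa23}. On the other hand, $R_2=(U+U^\dag)/2d$, where $U$ permutes the three factors cyclically. Thus $R_2$ has eigenvalue $1/d$ with multiplicity $(d^3+2d)/3$ and eigenvalue $-1/2d$ with multiplicity $2(d^3-d)/3$. It follows that
\[
I(A_0:A_2|A_1)=\log d-S(R_2)=\frac{d^2-1}{3}\log2 .
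\]
Hence \eqref{eq:main} is false without the assumption of duality.
\end{example}

\section{Positive Jordan products}\label{S4}

Throughout this section, $X\ge0$ and $Y=Y^\dag$ act on the same system, and $R=X\bullet Y$ is assumed to be a state. We let $X^{it}$ act as the identity on $\ker X$. The dephasing channel in the next lemma is the one used by Song and Parzygnat~\cite{SoPa25}, written as an average of unitaries. For the positivity of $Y$, compare Ref.~\cite{TBP26}.

\begin{lemma}\label{lem:dephase}
Let $Q$ be the support projection of $X$. Then the following hold.
\begin{enumerate}[i.]
\item The operator $Y$ commutes with $Q$, we have $QY\ge0$, and
\begin{equation}\label{eq:dephase}
\int_{\mathbb R}X^{it}RX^{-it}\sech(\pi t)\,dt=X^{1/2}YX^{1/2}.
\end{equation}
\item There is a subspace $\mathcal K$, invariant under $X$ and $Y$, such that both are positive definite on $\mathcal K$ and $XY=0$ on $\mathcal K^\perp$.
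\end{enumerate}
\end{lemma}

\begin{proof}
\step{Item i} If $Xv=0$, then $\langle v,Rv\rangle=0$. Since $R\ge0$, this gives $Rv=0$, and hence $XYv=0$. So $Y$ preserves $\ker X$ and commutes with $Q$, and $R=QRQ$. In an eigenbasis of $X$ on its support, $R_{ij}=\frac12(x_i+x_j)Y_{ij}$. Since $\int e^{it\omega}\sech(\pi t)\,dt=\sech(\omega/2)$, the average multiplies $R_{ij}$ by $2\sqrt{x_ix_j}/(x_i+x_j)$. This proves \eqref{eq:dephase}. Its left side is positive, so $QY\ge0$.

\step{Item ii} Write $R=(QY)\bullet X$ and apply item i with the two factors exchanged. This shows that the support $\mathcal K$ of $QY$ is invariant under $X$. It is also invariant under $Y$ and lies in the support of $X$. Finally, $XY=XQY$ vanishes on $\mathcal K^\perp$.
\end{proof}

\begin{definition}
With the logarithms taken on $\mathcal K$, which supports $R$, we set
\[
\delta(X,Y)=-\tr\big(R(\log X+\log Y)\big)-S(R),\qquad\chi(X,Y)=S\big(X^{1/2}YX^{1/2}\big)-S(R).
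\]
\end{definition}

Both quantities vanish when $X$ and $Y$ commute.

\begin{proposition}\label{prop:jordan}
For every $c\in\mathbb R$,
\[
0\le\delta(X,Y)\le\chi(X,Y)\le\log\Big(2+2\tr\big(R\,|\log X-c|\big)\Big).
\]
The last inequality also holds with $\log Y$ in place of $\log X$.
\end{proposition}

\begin{proof}
We work on $\mathcal K$. The Gibbs variational principle and the Golden--Thompson inequality give
\[
-\delta(X,Y)\le\log\tr e^{\log X+\log Y}\le\log\tr(XY)=0 .
\]
The Araki--Lieb--Thirring inequality is an equality at $r=1$, so we may compare right derivatives there, much as in Ref.~\cite{HiPe93}. This yields
\[
-S\big(X^{1/2}YX^{1/2}\big)\le\tr(YX\log X)+\tr(XY\log Y)=\tr\big(R(\log X+\log Y)\big),
\]
which says that $\delta\le\chi$.

Now let $\log X=\sum_gg\,P_g$ be the spectral decomposition, and let $\phi_g(t)=e^{igt}\sqrt{\sech(\pi t)}$, a unit vector in $L^2(\mathbb R)$. Apply the isometry $\sum_gP_g\otimes|\phi_g\rangle$ to $R$. The resulting state has entropy $S(R)$. By \eqref{eq:dephase}, its marginals are $X^{1/2}YX^{1/2}$ and $\gamma=\sum_g\tr(RP_g)\kb{\phi_g}{\phi_g}$. The Araki--Lieb inequality gives $\chi\le S(\gamma)$, and Lemma~\ref{lem:sech} gives the stated bound on $S(\gamma)$. The final claim follows because $X^{1/2}YX^{1/2}$ and $Y^{1/2}XY^{1/2}$ have the same spectrum.
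\end{proof}

\section{The Markov property and the growth of entropy}\label{S5}

We now state our first main result. Recall from \eqref{eq:L} that $L(d)=\log\log(2d)+9$.

\begin{theorem}\label{thm:markov}
Let $(\rho,\E_1,\dots,\E_n)$ be a dual process and let $1\le k\le n$. Then the following hold.
\begin{enumerate}[i.]
\item \underline{\emph{Markov property}}: \ $0\le I(A_{<k}:A_{>k}|A_k)\le L(d_k)$.
\item \underline{\emph{Chain rule}}: \ $h(\rho_{k-1},\E_k)-L(d_{k-1})\le S(R_k)-S(R_{k-1})\le h(\rho_{k-1},\E_k)$.
\item \underline{\emph{Mutual information}}: \ $I(A_{<k}:A_{\ge k})\le S(\rho_k)+L(d_k)+\log2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\E$ be a channel on a $d$-dimensional system with $\E(\rho)=\rho$, and suppose that the $n$-step process $(\rho,\E,\dots,\E)$ is dual for every $n$. Then $s=\lim_nS(R_n)/n$ exists, it satisfies $h(\rho,\E)-L(d)\le s\le h(\rho,\E)$, and
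\[
S(\rho)+ns\le S(R_n)\le S(\rho)+ns+L(d)\qquad\text{for all }n .
\]
\end{corollary}

Before giving the proofs, we isolate the structure provided by Lemma~\ref{lem:factor}. The letters $P$, $B$, and $F$ stand for the past, the present, and the future.

\begin{definition}
An \define{admissible pair over $B$} consists of a state $X$ on $PB$ and a self-adjoint operator $Y$ on $BF$ such that $\tr_FY=\one$ and $R=X\bullet Y\ge0$.
\end{definition}

For such a pair, $R$ is a state with marginals $X$ on $PB$ and $X_B\bullet Y$ on $BF$. In particular, $(X_B,Y)$ is admissible with trivial $P$. We have $-\tr(R\log X)=S(X)$, and item ii of Lemma~\ref{lem:dephase} gives $\tr(R\log Y)=\tr(XY\log|Y|)$. Hence
\begin{equation}\label{eq:delta}
\delta(X,Y)=-\tr\big(X_B\,Y\log|Y|\big)-\big(S(R)-S(X)\big).
\end{equation}

\begin{remark}\label{rmk:Ypos}
One may always take $Y\ge0$. Let $Q$ be the support projection of $X_B$. By Lemma~\ref{lem:dephase} applied to $X_B\bullet Y$, the operator $QY+(\one-Q)\otimes\pi_F$ is positive, and its partial trace over $F$ is $\one$. Since $X=QX=XQ$, substituting it for $Y$ changes neither $R$ nor \eqref{eq:delta}.
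\end{remark}

Proposition~\ref{prop:jordan} by itself gives a bound that grows with the size of $P$. The next lemma removes this dependence. Grouping eigenvalues into logarithmic bins is a familiar device~\cite{ToHa13}, which ordinarily costs the logarithm of the number of bins. Here the cost is bounded no matter how many bins there are.

\begin{lemma}[Slicing the past]\label{lem:slice}
Let $(X,Y)$ be admissible over $B$ with $Y\ge0$. Put $d=\dim B$, $\tau=X_P$, and $w=6\log(2d)$. For integers $u\ge0$, let $\Pi_u$ be the spectral projection of $\tau$ for the interval $(e^{-w(u+1)},e^{-wu}]$, and let $p_u=\tr(\tau\Pi_u)$. When $p_u>0$, set
\[
\tau^u=\Pi_u\tau/p_u,\qquad X^u=\Pi_uX\Pi_u/p_u,\qquad R^u=\Pi_uR\Pi_u/p_u .
\]
Then the following hold.
\begin{enumerate}[i.]
\item $S\big(\sum_up_uR^u\big)\le S(R)+6$.
\item The pair $(X^u,Y)$ is admissible, $X^u\bullet Y=R^u$, and $\chi(X^u,Y)\le\log\big(16\log(2d)\big)$.
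\end{enumerate}
\end{lemma}

\begin{proof}
\step{Item i} We first show that $R$ is concentrated near the diagonal. Write $X=\sum_{a,b=1}^dX_{ab}\otimes\kb ab$. Since $X\ge0$ and $X_{aa}\le\tau$, we have $X_{ab}=\tau^{1/2}C_{ab}\tau^{1/2}$ with $\norm{C_{ab}}\le1$. For $j\ge1$ it follows that
\[
\norm{\Pi_uX_{ab}\Pi_{u+j}}_1\le\norm{\Pi_u\tau^{1/2}}_1\,\norm{\tau^{1/2}\Pi_{u+j}}\le p_ue^{w(u+1)/2}e^{-w(u+j)/2}=p_u(8d^3)^{-(j-1)} .
\]
Now $R=\sum_{a,b}X_{ab}\otimes(\kb ab\bullet Y)$, and $\norm{\kb ab\bullet Y}_1\le\tr Y=d$. Therefore
\[
\norm{\Pi_uR\Pi_{u+j}}_1\le p_u8^{-(j-1)}\qquad\text{for }j\ge2 .
\]
For $j=1$ we use $\norm{\Pi_uR\Pi_{u+1}}_1\le\sqrt{p_up_{u+1}}$, whose sum over $u$ is at most $1$. Altogether,
\begin{equation}\label{eq:band}
\sum_{u,v}|u-v|\,\norm{\Pi_uR\Pi_v}_1\le2\sum_{j\ge1}j\,8^{-(j-1)}<3 .
\end{equation}

Next, let $\omega_u=R^{1/2}\Pi_uR^{1/2}$. These operators sum to $R$, and $\omega_u$ has the same spectrum as $\Pi_uR\Pi_u$. Hence $S(\sum_up_uR^u)-S(R)$ is the conditional entropy of the label $U$ in the classical-quantum state $\sum_u\kb uu\otimes\omega_u$. Measure $\{\Pi_v\}$ on the quantum part and call the outcome $V$, so that
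\[
\Pr(U=u,V=v)=\tr(\omega_u\Pi_v)=\norm{\Pi_uR^{1/2}\Pi_v}_2^2 .
\]
By data processing,
\[
S\Big(\sum_up_uR^u\Big)-S(R)\le H(U|V)\le H(U-V).
\]
To control $U-V$, let $G=\sum_uu\,\Pi_u$ and $R_\theta=e^{i\theta G}Re^{-i\theta G}$. The Powers--St{\o}rmer inequality and \eqref{eq:band} give
\[
2\,\mathbb E\big[1-\cos\theta(U-V)\big]=\norm{R^{1/2}-R_\theta^{1/2}}_2^2\le\norm{R-R_\theta}_1\le3|\theta| .
\]
By Lemma~\ref{lem:integer}, $H(U-V)\le6$.

\step{Item ii} Since $\Pi_u$ acts on $P$, it commutes with $Y$, and so $X^u\bullet Y=R^u\ge0$. Let $N$ be the rank of $\Pi_u$. The nonzero eigenvalues of $\tau^u$ are within a factor $e^w$ of one another, so $\tau^u\le e^w/N$. By the pinching inequality,
\[
X^u\le d\sum_aX^u_{aa}\otimes\kb aa\le d\,\tau^u\le de^w/N .
\]
With $c=\log(de^w/N)$, we obtain
\[
\tr\big(R^u|\log X^u-c|\big)=c+S(X^u)\le c+\log(Nd)=w+2\log d .
\]
The claim follows from Proposition~\ref{prop:jordan}, since $2+2w+4\log d\le16\log(2d)$.
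\end{proof}

\begin{proposition}\label{prop:core}
If $(X,Y)$ is admissible over $B$, then $0\le\delta(X,Y)\le L(\dim B)$.
\end{proposition}

\begin{proof}
The lower bound is part of Proposition~\ref{prop:jordan}. For the upper bound, take $Y\ge0$ by Remark~\ref{rmk:Ypos}, and use the notation of Lemma~\ref{lem:slice}. The first term of \eqref{eq:delta} is linear in $X_B=\sum_up_uX^u_B$. The $R^u$ are mutually orthogonal, and so are the $X^u$. Hence
\[
\delta(X,Y)-\sum_up_u\,\delta(X^u,Y)=\Big[S\Big(\sum_up_uR^u\Big)-S(R)\Big]-\Big[S\Big(\sum_up_uX^u\Big)-S(X)\Big].
\]
The first bracket is at most $6$. The second is non-negative, because pinching does not decrease entropy. Finally, $\delta(X^u,Y)\le\chi(X^u,Y)\le\log\log(2d)+\log16$, and $6+\log16<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\step{Item i} The lower bound is strong subadditivity. By Lemma~\ref{lem:factor}, the pairs $(R_k,Y_k)$ and $(\rho_k,Y_k)$ are admissible over $A_k$. The first term of \eqref{eq:delta} is the same for both, so
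\[
I(A_{<k}:A_{>k}|A_k)=\delta(R_k,Y_k)-\delta(\rho_k,Y_k)\le L(d_k)
\]
by Proposition~\ref{prop:core}.

\step{Item ii} The pair $(R_{k-1},J_k)$ is admissible over $A_{k-1}$. Writing $h=h(\rho_{k-1},\E_k)$, equation \eqref{eq:delta} becomes
\[
S(R_k)-S(R_{k-1})=h-\delta(R_{k-1},J_k),
\]
and Proposition~\ref{prop:core} applies.

\step{Item iii} Since $J_k\le\one$, we have $\tr(R_k|\log J_k|)=h$, where the logarithm is taken on $\mathcal K$. The last statement of Proposition~\ref{prop:jordan} then gives
\[
S(R_k)-S(R_{k-1})\ge h-\log(2+2h)\ge-\log2 .
\]
Thus $I(A_{<k}:A_k)\le S(\rho_k)+\log2$. Adding the bound of item i finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $a_n=S(R_n)-S(\rho)$. By stationarity and Lemma~\ref{lem:factor}, $a_n+a_m-a_{n+m}$ equals $I(A_{<n}:A_{>n}|A_n)$ in the $(n+m)$-step process, and so it lies in $[0,L(d)]$. Hence $a_n$ is subadditive and $a_n-L(d)$ is superadditive. By Fekete's lemma, $a_n/n$ converges to some $s$, and $a_n-L(d)\le ns\le a_n$ for all $n$. Summing the chain rule over $k$ gives the bounds on $s$.
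\end{proof}

\section{An area law in time}\label{S6}

The same slicing controls the entanglement between earlier and later times.

\begin{definition}
For a bipartite state $R$, let $\EP(R)$ be the minimum of the relative entropy $D(R\|\sigma)$ over all states $\sigma$ with positive partial transpose (PPT).
\end{definition}

This quantity is convex, does not increase under local operations and classical communication (LOCC), and bounds the distillable entanglement from above~\cite{Rains}.

\begin{theorem}\label{thm:area}
Let $(\rho,\E_1,\dots,\E_n)$ be a dual process and let $1\le k\le n$. Across the cut $A_{<k}:A_{\ge k}$,
\[
\EP(R_n)\le2\log\log(2d_k)+11 .
\]
\end{theorem}

\begin{proof}
We use the fact that the relative entropy of entanglement cannot be locked~\cite{HHHO05}. If $\bar R$ is an average of states $R_t$, each obtained from $R$ by a local unitary, then
\begin{equation}\label{eq:lock}
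\EP(R)\le\EP(\bar R)+S(\bar R)-S(R).
\end{equation}
Indeed, for any PPT state $\sigma$, the average of $D(R_t\|\sigma)$ is $D(\bar R\|\sigma)+S(\bar R)-S(R)$, and each $D(R_t\|\sigma)$ is at least $\EP(R)$.

Let $P=A_{<k}$, $B=A_k$, $F=A_{>k}$, and $X=R_k$. Let $Y\ge0$ be obtained from $Y_k$ as in Remark~\ref{rmk:Ypos}. We use the notation of Lemma~\ref{lem:slice}, so that $R=R_n$ and $\tau=R_{k-1}$, and we apply \eqref{eq:lock} three times.

First, $\sum_up_uR^u$ is the average of $e^{i\theta G}Re^{-i\theta G}$ over $\theta\in[0,2\pi]$, where $G=\sum_uu\,\Pi_u$ acts on $P$. By convexity,
\[
\EP(R)\le6+\sum_up_u\EP(R^u).
\]

Second, by \eqref{eq:dephase} with the factors exchanged, averaging $R^u$ over the unitaries $Y^{it}$ on $BF$ gives $Y^{1/2}X^uY^{1/2}$. The map $T\mapsto Y^{1/2}TY^{1/2}$ is a channel $B\to BF$, because $\tr_FY=\one$. Hence
\[
\EP(R^u)\le\EP(X^u)+\chi(X^u,Y)\le\EP(X^u)+\log\big(16\log(2d)\big).
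\]

Third, $X=\tau\bullet J_k$ implies $X^u=\tau^u\bullet(\Pi_uJ_k\Pi_u)$. Averaging $X^u$ over the unitaries $(\tau^u)^{it}$ on $P$ gives the state $(\tau^u)^{1/2}J_k(\tau^u)^{1/2}$, which is PPT by \eqref{eq:Jfacts}. On its support, $\log\tau^u$ is within $w/2$ of a constant. Proposition~\ref{prop:jordan} therefore gives
\[
\EP(X^u)\le\log(2+w)\le\log\big(9\log(2d)\big).
\]
The theorem follows, since $6+\log144<11$.
\end{proof}

\section{Relays}\label{S7}

We now turn to constructions. The aim of this section is to carry quantum information through one moment of a dual process.

Let $M$ be a register of one or more qubits, with $D=\dim M$ and $m=D^2$. Let $W_1=\one,W_2,\dots,W_m$ be the Pauli strings on $M$.

\begin{definition}
Let $K$ and $Z$ be systems, and let $\{|z\rangle\}$ be an orthonormal basis of $Z$. A \define{keyed encoding} is a channel $\Omega:M\to KZM$ of the form
\[
\Omega(T)=\frac1{m\dim Z}\sum_{x,z}\kb{e_{x,z}}{e_{x,z}}\otimes\kb zz\otimes W_xTW_x ,
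\]
where, for each $z$, the vectors $e_{1,z},\dots,e_{m,z}\in K$ are orthonormal.
\end{definition}

This is a quantum one-time pad~\cite{AMTW} whose key $x$ is stored in $K$, in a basis that is named by $Z$.

\begin{definition}
An \define{$\epsilon$-relay} for $M$ consists of a channel $\Gamma:M\to K$ and a measure-and-prepare channel $\mathcal F:K\to ZM$ such that the map
\[
\Theta(T)=\Gamma(T)\bullet\Jam[\mathcal F]
\]
is a channel $M\to KZM$ with $\norm{\Theta-\Omega}_\diamond\le\epsilon$ for some keyed encoding $\Omega$.
\end{definition}

The complete positivity of $\Theta$ is required to hold exactly. It is what allows relays to be chained together without creating negative eigenvalues.

\begin{theorem}\label{thm:relay}
For every $\epsilon\in(0,1]$ there is an $\epsilon$-relay for $M$ such that $\log\dim K$ and $\log\dim Z$ are at most $CD^2\log(D/\epsilon)$, where $C$ is an absolute constant.
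\end{theorem}

\begin{remark}\label{rmk:noexact}
There is no $0$-relay. The marginal of $\Theta(T)$ on $K$ is $\Gamma(T)$, whereas that of $\Omega(T)$ is the same for all states $T$. So $\Theta=\Omega$ would make $\Gamma$, and with it $\Theta$, constant on states, although $\Omega$ is injective. A relay must keep a faint record of $T$ in $K$, which the Jordan product then amplifies.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
The indices $i,j,k,l,x$ run over $\{1,\dots,m\}$. Set
\[
\eta=(\epsilon/6)^2,\qquad\kappa=\sqrt{m/\eta},\qquad q=\lceil3m^4/\eta^2\rceil,\qquad N_k=q^{2k}.
\]
Let $H$ and $H'$ be copies of $\mathbb C^m$. We view operators on $HH'M$ as $m\times m$ block matrices whose entries act on $H'M$.

\step{Step 1 (a faint record)} Let $c=\operatorname{diag}(c_1,\dots,c_m)$, where $c_1=\sqrt{1-\eta}$ and $c_j=\sqrt{\eta/(m-1)}$ for $j>1$. Define $\Lambda:M\to H'$ by
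\[
\Lambda(T)=\sum_{i,j}c_ic_j\tr(W_iTW_j)\,\kb ij .
\]
This channel applies the isometry $\sum_jc_j|j\rangle\otimes W_j$ and discards $M$. The isometry is within $\sqrt{2\eta}$ of $|1\rangle\otimes\one$ in operator norm. Hence $\norm{\Lambda-\Lambda_0}_\diamond\le2\sqrt{2\eta}$, where $\Lambda_0(T)=\tr(T)\kb11$.

A product of Pauli strings is a Pauli string up to a phase, so $W_iW_k=\sum_j(O_k)_{ij}W_j$ for a unitary matrix $O_k$. With $G_k=c\,O_kc^{-1}$, we have
\begin{equation}\label{eq:cov}
\Lambda(W_kTW_l)=G_k\Lambda(T)G_l^\dag,\qquad\Lambda(\pi_M)=c^2\ge\kappa^{-2},\qquad\norm{G_k^{\pm1}}\le\kappa .
\end{equation}
We write $\widehat G_k=G_k\otimes W_k$, an invertible operator on $H'M$.

\step{Step 2 (coherent teleportation)} Define $\Theta_1:M\to HH'M$ by
\[
\Theta_1(T)=\frac1{mD}\sum_{k,l}\kb kl\otimes\Lambda(W_kTW_l)\otimes W_kW_l=\frac1{mD}\sum_{k,l}\kb kl\otimes\widehat G_k\Lambda(T)\widehat G_l^\dag .
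\]
This is a channel. It applies the isometry $m^{-1/2}\sum_k|k\rangle\otimes W_k$, then applies $\Lambda$, and finally appends $\pi_M$ and conjugates it by $W_k$ under the control of $H$. Let $\Theta_0$ be the same composite with $\Lambda_0$ in place of $\Lambda$, so that
\begin{equation}\label{eq:err1}
\norm{\Theta_1-\Theta_0}_\diamond\le2\sqrt{2\eta}.
\end{equation}
Define signs by $W_xW_kW_x=\beta_{xk}W_k$. The vectors $f_x=m^{-1/2}\sum_k\beta_{xk}|k\rangle$ form an orthonormal basis of $H$. Checking on Pauli strings $T$ shows that
\[
\frac1m\sum_x\beta_{xk}\beta_{xl}\,W_xTW_x=\frac1D\tr(W_kTW_l)\,W_kW_l .
\]
Therefore
\begin{equation}\label{eq:tele}
\Theta_0(T)=\frac1m\sum_x\kb{f_x}{f_x}\otimes\kb11\otimes W_xTW_x ,
\end{equation}
which is the state reached in teleportation just before the correction is applied~\cite{BBCJPW}.

\step{Step 3 (noise of full rank)} Let $b_k=2k/(m(m+1))$, so that $\sum_kb_k=1$, and set
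\[
\nu=\frac1D\sum_{k,l}b_{\min(k,l)}\kb kl\otimes\widehat G_k\,c^2\,\widehat G_l^\dag .
\]
By \eqref{eq:cov}, $G_kc^2G_k^\dag=c^2$, so $\tr\nu=1$. The matrix $[\min(k,l)]$ equals $\Sigma\Sigma^\dag$, where $\Sigma$ is the lower triangular matrix of ones. Since $\Sigma^{-1}$ is the identity minus a shift, we have $[\min(k,l)]\ge\frac14$, and hence $[b_{\min(k,l)}]\ge1/(4m^2)$. Together with \eqref{eq:cov}, this gives $\nu\ge1/(4m^2D\kappa^4)$.

Now define the channel $\Theta_2(T)=(1-\eta)\Theta_1(T)+\eta\tr(T)\nu$. If $\Phi$ is a maximally entangled state on two copies of $M$, then
\begin{equation}\label{eq:err2}
\norm{\Theta_2-\Theta_1}_\diamond\le2\eta\qquad\text{and}\qquad(\id\otimes\Theta_2)(\Phi)\ge\eta\,\pi_M\otimes\nu\ge\frac{\eta}{4m^3\kappa^4}.
\end{equation}

\step{Step 4 (a Jordan product)} Put
\[
T_k=\frac{1-\eta}m\,T+\eta b_k\tr(T)\pi_M\qquad\text{and}\qquad\sigma_k(T)=\Lambda(W_kT_kW_k).
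\]
The maps $\sigma_k:M\to H'$ are completely positive, and their sum preserves the trace. On $H'M$ we have $\sigma_k(T)=\widehat G_k\Lambda(T_k)\widehat G_k^\dag$. For $k\le l$, define
\[
U_{kl}=\frac1D\,(\widehat G_k^\dag)^{-1}\widehat G_l^\dag\qquad\text{and}\qquad U_{lk}=U_{kl}^\dag .
\]
Then $U_{kk}=\one/D$ and $\norm{U_{kl}}\le\kappa^2/D$. The $(k,l)$ block of $\Theta_2(T)$ is $\frac1D\widehat G_k\Lambda(T_{\min(k,l)})\widehat G_l^\dag$, so
\begin{equation}\label{eq:tri}
\Theta_2(T)_{kl}=\begin{cases}\sigma_k(T)\,U_{kl}&\text{if }k\le l,\\ U_{kl}\,\sigma_l(T)&\text{if }k\ge l.\end{cases}
\end{equation}
Define
\[
\widehat\Gamma(T)=\sum_k\frac1{N_k}\kb kk\otimes\sigma_k(T),\qquad\widehat J=\sum_{k,l}\frac{2N_kN_l}{N_k+N_l}\kb kl\otimes U_{kl},
\]
and let $\Theta_3(T)=\widehat\Gamma(T)\bullet\widehat J$. Its blocks are
\[
\Theta_3(T)_{kl}=\frac{N_l\,\sigma_k(T)U_{kl}+N_k\,U_{kl}\sigma_l(T)}{N_k+N_l}.
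\]
By \eqref{eq:tri}, the diagonal blocks of $\Theta_3-\Theta_2$ vanish. Each off-diagonal block is $\sigma_k(T)U_{kl}-U_{kl}\sigma_l(T)$ times a scalar of modulus at most $q^{-2}$. The maps $T\mapsto\sigma_k(T)U_{kl}$ and $T\mapsto U_{kl}\sigma_l(T)$ have diamond norm at most $D\norm{U_{kl}}\le\kappa^2$, where the factor $D$ comes from the suppressed identity on $M$. By the choice of $q$,
\begin{equation}\label{eq:err3}
\norm{\Theta_3-\Theta_2}_\diamond\le\frac{2m^2\kappa^2}{q^2}\le\frac{\eta}{4m^3\kappa^4}.
\end{equation}
The operator $(\id\otimes\Theta_3)(\Phi)$ is self-adjoint, and it is positive by \eqref{eq:err2} and \eqref{eq:err3}. Thus $\Theta_3$ is completely positive. It preserves the trace, since it has the same diagonal blocks as $\Theta_2$. Combining \eqref{eq:err1}, \eqref{eq:err2}, and \eqref{eq:err3} gives
\begin{equation}\label{eq:err}
\norm{\Theta_3-\Theta_0}_\diamond\le3\eta+2\sqrt{2\eta}\le\epsilon .
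\end{equation}

\step{Step 5 (separability)} We claim that $\widehat J$ is separable across $HH':M$. With $N=\sum_kN_k\kb kk$, we have
\[
D\,N^{-1/2}\widehat JN^{-1/2}=\one+\sum_{k<l}\big(B_{kl}\otimes W_kW_l+B_{kl}^\dag\otimes W_lW_k\big),
\]
where
\[
B_{kl}=\frac{2\sqrt{N_kN_l}}{N_k+N_l}\kb kl\otimes(G_k^\dag)^{-1}G_l^\dag\qquad\text{and}\qquad\norm{B_{kl}}\le\frac{2\kappa^2}q\le\frac1{m^2}.
\]
Let $\sum_\lambda\lambda P_\lambda$ be the spectral decomposition of the unitary $W_kW_l$. Adding $2/m^2$ to the $(k,l)$ summand produces
\[
\sum_\lambda\Big(\frac2{m^2}+\lambda B_{kl}+\bar\lambda B_{kl}^\dag\Big)\otimes P_\lambda ,
\]
which is separable. There are fewer than $m^2/2$ summands, so the claim follows.

\step{Step 6 (normalization)} It remains to turn $\widehat\Gamma$ into a channel and $\widehat J$ into a channel state. Let
\[
K=\Big(\bigoplus_k\mathbb C^{N_k}\Big)\otimes H',
\]
and let $P_k$ be the projection onto $\mathbb C^{N_k}$, whose basis we write as $|k;a\rangle$ with $a\in\mathbb Z_{N_k}$. Let $Z$ have a basis indexed by $z=(a,b)\in\mathbb Z_{N_m}\times\mathbb Z_m$. Define isometries $V_z$ on $H$ and a channel $\mathcal V:HH'\to KZ$ by
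\[
V_z|k\rangle=e^{2\pi ibk/m}\,|k;a\bmod N_k\rangle,\qquad\mathcal V(T)=\frac1{\dim Z}\sum_zV_zTV_z^\dag\otimes\kb zz .
\]
The average of $V_z\kb klV_z^\dag$ over $z$ is $P_k/N_k$ if $k=l$, and zero otherwise. The operator $J=\mathcal V(\widehat J)$ is separable across $K:ZM$ by Step 5, and
\[
\tr_{ZM}J=\sum_k\frac{P_k}{N_k}\otimes N_k\tr_MU_{kk}=\one .
\]
By Remark~\ref{rmk:mp}, $J=\Jam[\mathcal F]$ for a measure-and-prepare channel $\mathcal F:K\to ZM$.

Finally, let $\Gamma(T)=\sum_k(P_k/N_k)\otimes\sigma_k(T)$, which is a channel $M\to K$. For every $z$ we have $\Gamma(T)V_z=V_z\widehat\Gamma(T)$ and $V_z^\dag\Gamma(T)=\widehat\Gamma(T)V_z^\dag$. Hence
\[
\Gamma(T)\bullet J=\mathcal V\big(\widehat\Gamma(T)\bullet\widehat J\big)=\mathcal V\big(\Theta_3(T)\big).
\]
This is a channel in $T$. By \eqref{eq:err} it is within $\epsilon$ of $\mathcal V\circ\Theta_0$, and by \eqref{eq:tele} the latter is the keyed encoding with $e_{x,z}=V_zf_x\otimes|1\rangle$. Both $\dim K$ and $\dim Z$ are at most $2mq^{2m}$, which gives the stated bound.
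\end{proof}

\section{Multipartite entanglement in time}\label{S8}

Chaining relays gives our second main result. In its statement, LOCC refers to $n+1$ parties, of whom party $k$ holds $Q_k$ or $A_k$.

\begin{theorem}\label{thm:universal}
Let $n\ge1$, let $Q_0,\dots,Q_n$ be registers of one or more qubits, and let $\epsilon\in(0,1]$. There exist systems $A_0,\dots,A_n$, measure-and-prepare channels $\E_k:A_{k-1}\to A_k$, a channel $\mathcal P:Q_0\cdots Q_n\to A_0$, and LOCC channels
\[
\Omega:Q_0\cdots Q_n\to A_0\cdots A_n\qquad\text{and}\qquad\Xi:A_0\cdots A_n\to Q_0\cdots Q_n
\]
with $\Xi\circ\Omega=\id$, such that the following hold for every state $\omega$ on $Q_0\cdots Q_n$.
\begin{enumerate}[i.]
\item The process $(\mathcal P(\omega),\E_1,\dots,\E_n)$ is dual.
\item $\big\lVert\psi(\mathcal P(\omega),\E_1,\dots,\E_n)-\Omega(\omega)\big\rVert_1\le\epsilon$.
\end{enumerate}
Moreover, $\log(\dim A_k/\dim Q_k)\le CD^2\log(nD/\epsilon)$, where $D=\dim(Q_1\cdots Q_n)$ and $C$ is an absolute constant.
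\end{theorem}

\begin{remark}
The states $\omega$ and $\Omega(\omega)$ can be converted into each other by LOCC, so they agree on every entanglement monotone. The restriction to qubits is harmless, since any system embeds in a register of qubits by a local channel with a local left inverse.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For $1\le k\le n$, let $M_k=Q_k\cdots Q_n$. Choose an $(\epsilon/n)$-relay $(\Gamma_k,\mathcal F_k)$ for $M_k$ by Theorem~\ref{thm:relay}, with systems $K_k,Z_k$ and maps $\Theta_k,\Omega_k$. Let $Z_0$, $K_{n+1}$, $M_{n+1}$, and $\Gamma_{n+1}$ be trivial, and set
\[
A_k=Z_kQ_kK_{k+1},\qquad\mathcal P=\Gamma_1,\qquad\E_k=\Gamma_{k+1}\circ\mathcal F_k\circ\tr_{Z_{k-1}Q_{k-1}} .
\]
Here $\mathcal F_k$ has output $Z_kQ_kM_{k+1}$, and $\Gamma_{k+1}$ acts on the factor $M_{k+1}$. Each $\E_k$ is measure-and-prepare, and the dimensions are as stated.

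\step{Item i} We claim that
\[
R_k=\Gamma_{k+1}\circ\Theta_k\circ\cdots\circ\Theta_1(\omega).
\]
This holds for $k=0$. We have $J_k=\Gamma_{k+1}(\Jam[\mathcal F_k])$, and $\Gamma_{k+1}$ acts on a system on which $R_{k-1}$ does not. Hence $R_k=\Gamma_{k+1}(R_{k-1}\bullet\Jam[\mathcal F_k])$, and the claim follows by induction from the definition of $\Theta_k$. In particular, $R_n$ is the image of $\omega$ under the channel $\Theta_n\circ\cdots\circ\Theta_1$, so $R_n\ge0$.

\step{Item ii} Let $\Omega=\Omega_n\circ\cdots\circ\Omega_1$. Replacing the channels $\Theta_k$ by $\Omega_k$ one at a time gives $\norm{R_n-\Omega(\omega)}_1\le\epsilon$.

The channel $\Omega$ draws independent uniform labels $(x_k,z_k)$, prepares $e_{x_k,z_k}$ in $K_k$ and $|z_k\rangle$ in $Z_k$, and conjugates $\omega$ by $W_{x_n}\cdots W_{x_1}$. This product is a tensor product of one-qubit unitaries, so $\Omega$ uses only local operations and shared randomness. To undo it, each party $k\ge1$ announces $z_k$. Party $k-1$ then measures $K_k$ in a basis containing the vectors $e_{x,z_k}$ and announces $x_k$. Finally, all parties invert their Pauli operators and discard their auxiliary systems. This defines $\Xi$.
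\end{proof}

\begin{example}[A GHZ state in time]
For the GHZ state of $n+1$ qubits, $O(\log(2n/\epsilon))$ qubits per time are enough. Start from a Bell pair on $Q_0M$, where $M$ is one qubit, and use an $(\epsilon/n)$-relay for $M$ at each step. Between $\mathcal F_k$ and $\Gamma_{k+1}$, insert the isometry $M\to Q_kM$ given by $|a\rangle\mapsto|aa\rangle$ for $k<n$, and let $Q_n$ be the final $M$. A Pauli operator before this isometry acts as a Pauli string after it. The proof above thus shows that $R_n$ is positive and within $\epsilon$ of a state that is LOCC-equivalent to the GHZ state.
\end{example}

We close this section by showing that the double logarithm in Theorem~\ref{thm:markov} cannot be lowered, even by a constant factor.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all sufficiently large $d$, some dual two-step process with measure-and-prepare channels and $d_0,d_1,d_2\le d$ satisfies
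\[
I(A_0:A_2|A_1)\ge\log\log d-\log\log\log d-C .
\]
For this process, the deficit $h(\rho_1,\E_2)-(S(R_2)-S(R_1))$ in the chain rule obeys the same lower bound.
\end{theorem}

\begin{proof}
We combine a relay with superdense coding~\cite{BeWi92}. Let $(\Gamma,\mathcal F)$ be a $(1/m)$-relay for $M$. Let $Q$ be a copy of $M$, and let $\Phi_1,\dots,\Phi_m$ be mutually orthogonal maximally entangled states on $QM$. Take $A_0=\mathbb C^m$, $A_1=QK$, $A_2=ZM$, and
\[
\rho=\pi_{A_0},\qquad\E_1(T)=\sum_y\langle y|T|y\rangle\,\Gamma(\Phi_y),\qquad\E_2=\mathcal F\circ\tr_Q .
\]
Then $R_2=\frac1m\sum_y\kb yy\otimes\Theta(\Phi_y)\ge0$.

If $\Theta$ is replaced by the keyed encoding $\Omega$, then $A_1$ is independent of $y$, while $A_1A_2$ determines $y$. For that state, $S(A_0|A_1)=\log m$ and $S(A_0|A_1A_2)=0$. By part (d) of Remark~\ref{rmk:tools}, the state $R_2$ satisfies
\begin{equation}\label{eq:lower}
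I(A_0:A_2|A_1)\ge\log m-2\Big(\frac{\log m}m+2\log2\Big)\ge\log m-4 .
\end{equation}
By Theorem~\ref{thm:relay}, we can arrange that $\log d_k\le C_1m\log m$ for an absolute constant $C_1\ge1$. Given a large $d$, let $m$ be the largest power of $4$ with $C_1m\log m\le\log d$. Then $m\ge\log d/(8C_1\log\log d)$, and the first claim follows.

For the second claim, the deficit is $\delta(R_1,J_2)$. By the proof of item i of Theorem~\ref{thm:markov}, this is at least $I(A_0:A_2|A_1)$.
\end{proof}

\begin{remark}[The size of a relay]
Inequality \eqref{eq:lower} holds for every $D^{-2}$-relay. Comparing it with Theorem~\ref{thm:markov} gives $\log(2D\dim K)\ge e^{-13}D^2$. At this accuracy and for large $D$, the number of qubits that Theorem~\ref{thm:relay} uses for $K$ is therefore optimal up to a factor $O(\log D)$.
\end{remark}

\begin{remark}[The order of the area law]
Apply Theorem~\ref{thm:universal} with $n=1$, $\epsilon=1/D$, and $\omega$ a maximally entangled state of Schmidt rank $D$. Then $\Xi(R_1)$ has overlap at least $1-\epsilon/2$ with $\omega$, whereas a PPT state has overlap at most $1/D$. By data processing,
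\[
\EP(R_1)\ge(1-\epsilon/2)\log D-\log2\ge\big(\tfrac12-o(1)\big)\log\log d_1
\]
as $D\to\infty$. So Theorem~\ref{thm:area} has the right order of growth.
\end{remark}

\section{Concluding remarks}\label{S9}

We have shown that a finite-dimensional process with a positive state over time obeys the entropy laws of a classical Markov chain up to a correction of order $\log\log d$. For the Markov property and for the linear growth of entropy, this correction does not accumulate over time. It is nevertheless large enough to accommodate every multipartite state, approximately and up to reversible LOCC, once the system has exponentially more qubits than that state. Consequently, neither the positivity of a pseudo-density matrix nor the amount of entanglement that can be distilled from it rules out a memoryless classical relay as its origin, unless the dimension is taken into account. When the dimension is known, a positive matrix that violates \eqref{eq:main} cannot be the state over time of any chain of channels.

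Three questions about dual processes remain open. First, Theorems~\ref{thm:markov} and~\ref{thm:sharp} differ by a term $\log\log\log d$. Second, we have located the leading constant of the area law only between $\frac12$ and $2$. Third, Theorem~\ref{thm:universal} is approximate. Remark~\ref{rmk:noexact} shows that relays cannot be made exact, but it does not exclude an exact multi-time construction tailored to a given state.

Beyond dual processes, Example~\ref{ex:closed} shows that the entropy of Ref.~\cite{FuPa23} behaves very differently. It would be worthwhile to find a bound that interpolates between the two regimes in terms of the causality monotone $\norm R_1-1$ of Ref.~\cite{FJV15}.

\appendix
\section{Two technical estimates}\label{SA}

Here we prove the two bounds that were used in Sections~\ref{S4} and~\ref{S5}.

\begin{lemma}\label{lem:sech}
Let $(p_g)$ be a finitely supported probability distribution on $\mathbb R$, let $c\in\mathbb R$, and let $a=\sum_gp_g|g-c|$. If $\phi_g(t)=e^{igt}\sqrt{\sech(\pi t)}$ and $\gamma=\sum_gp_g\kb{\phi_g}{\phi_g}$, then $S(\gamma)\le\log(2+2a)$.
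\end{lemma}

\begin{proof}
The substitution $\tanh(\pi t)=\sin\theta$ gives $\sech(\pi t)=\cos\theta$, and it turns $\sech(\pi t)\,dt$ into the uniform distribution on $(-\pi/2,\pi/2)$. The position density of $\gamma$ is $\sech(\pi t)$, so
\[
\mathsf h_1=-\frac1\pi\int_{-\pi/2}^{\pi/2}\log\cos\theta\,d\theta=\log2 .
\]
The momentum is distributed as $g+\xi$, where $\xi$ is independent of $g$ and
\[
\mathbb E\,\xi^2=\int|\phi_0'(t)|^2\,dt=\frac{\pi^2}4\int\tanh^2(\pi t)\sech(\pi t)\,dt=\frac{\pi^2}8 .
\]
Its mean distance from $c$ is thus at most $b=a+\pi/\sqrt8$. Comparison with the Laplace distribution gives $\mathsf h_2\le\log(2eb)$. By part (c) of Remark~\ref{rmk:tools},
\[
S(\gamma)\le\log\frac{2eb}\pi=\log\Big(\frac{2e}\pi a+\frac e{\sqrt2}\Big)\le\log(2+2a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:integer}
Let $\Delta$ be an integer-valued random variable with $\mathbb E[1-\cos\theta\Delta]\le\frac32|\theta|$ for all $\theta\in\mathbb R$. Then $H(\Delta)\le6$.
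\end{lemma}

\begin{proof}
For $x>0$, the quantity
\[
x\int_0^{2/x}(1-\cos\theta\Delta)\,d\theta=2\Big(1-\frac{\sin(2\Delta/x)}{2\Delta/x}\Big)
\]
is non-negative, and it is at least $1$ when $|\Delta|\ge x$. Taking expectations gives $\Pr(|\Delta|\ge x)\le3/x$. Hence
\[
\mathbb E\log(1+|\Delta|)=\sum_{x\ge1}\Pr(|\Delta|\ge x)\log\Big(1+\frac1x\Big)\le\log4+\sum_{x\ge4}\frac3{x^2}\le\log4+1 .
\]
Now compare the law of $\Delta$ with the distribution on $\mathbb Z$ proportional to $(1+|j|)^{-2}$, whose normalizing constant is $\pi^2/3-1<e$. Gibbs' inequality gives $H(\Delta)\le1+2(\log4+1)<6$.
\end{proof}

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{99}

\bibitem{AMTW} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, \emph{Private quantum channels}, Proc.\ 41st IEEE FOCS (2000), 547--553.

\bibitem{Araki} H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett.\ Math.\ Phys.\ \textbf{19} (1990), 167--170.

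\bibitem{BBCJPW} C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres, and W.~K.~Wootters, \emph{Teleporting an unknown quantum state via dual classical and Einstein--Podolsky--Rosen channels}, Phys.\ Rev.\ Lett.\ \textbf{70} (1993), 1895--1899.

\bibitem{BeWi92} C.~H.~Bennett and S.~J.~Wiesner, \emph{Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states}, Phys.\ Rev.\ Lett.\ \textbf{69} (1992), 2881--2884.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix analysis}, Springer, 1997.

\bibitem{ECP10} J.~Eisert, M.~Cramer, and M.~B.~Plenio, \emph{Colloquium: Area laws for the entanglement entropy}, Rev.\ Mod.\ Phys.\ \textbf{82} (2010), 277--306.

\bibitem{FJV15} J.~F.~Fitzsimons, J.~A.~Jones, and V.~Vedral, \emph{Quantum correlations which imply causation}, Sci.\ Rep.\ \textbf{5} (2015), 18281.

\bibitem{FrLi12} R.~L.~Frank and E.~H.~Lieb, \emph{Entropy and the uncertainty principle}, Ann.\ Henri Poincar\'e \textbf{13} (2012), 1711--1717.

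\bibitem{Fu23} J.~Fullwood, \emph{Quantum dynamics as a pseudo-density matrix}, arXiv:2304.03954.

\bibitem{FuPa22} J.~Fullwood and A.~J.~Parzygnat, \emph{On quantum states over time}, Proc.\ R.\ Soc.\ A \textbf{478} (2022), 20220104.

\bibitem{FuPa23} J.~Fullwood and A.~J.~Parzygnat, \emph{On dynamical measures of quantum information}, arXiv:2306.01831.

\bibitem{FWPV} J.~Fullwood, Z.~Wu, A.~J.~Parzygnat, and V.~Vedral, \emph{Quantum mutual information in time}, arXiv:2410.02137.

\bibitem{FuYa26} J.~Fullwood and B.~Yang, \emph{On the entropy of a pseudo-density matrix}, arXiv:2608.28946.

\bibitem{HiPe93} F.~Hiai and D.~Petz, \emph{The Golden--Thompson trace inequality is complemented}, Linear Algebra Appl.\ \textbf{181} (1993), 153--185.

\bibitem{Ho26} M.~Hoogsteder-Riera, \emph{The cone of states over time: exact tests and convergent two-sided hierarchies}, arXiv:2611.18001.

\bibitem{HHHO05} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim, \emph{Locking entanglement with a single qubit}, Phys.\ Rev.\ Lett.\ \textbf{94} (2005), 200501.

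\bibitem{KaBr19} K.~Kato and F.~G.~S.~L.~Brand\~ao, \emph{Quantum approximate Markov chains are thermal}, Comm.\ Math.\ Phys.\ \textbf{370} (2019), 117--149.

\bibitem{LQDV} X.~Liu, Y.~Qiu, O.~Dahlsten, and V.~Vedral, \emph{Quantum causal inference with extremely light touch}, arXiv:2303.10544.

\bibitem{MSXPMG} S.~Milz, C.~Spee, Z.-P.~Xu, F.~A.~Pollock, K.~Modi, and O.~G\"uhne, \emph{Genuine multipartite entanglement in time}, arXiv:2011.09340.

\bibitem{PoSt70} R.~T.~Powers and E.~St{\o}rmer, \emph{Free states of the canonical anticommutation relations}, Comm.\ Math.\ Phys.\ \textbf{16} (1970), 1--33.

\bibitem{Rains} E.~M.~Rains, \emph{Bound on distillable entanglement}, Phys.\ Rev.\ A \textbf{60} (1999), 179--184.

\bibitem{SNREG} M.~Song, V.~Narasimhachar, B.~Regula, T.~J.~Elliott, and M.~Gu, \emph{Causal classification of spatiotemporal quantum correlations}, Phys.\ Rev.\ Lett.\ \textbf{133} (2024), 110202.

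\bibitem{SoPa25} M.~Song and A.~J.~Parzygnat, \emph{Bipartite quantum states admitting a causal explanation}, arXiv:2507.14278.

\bibitem{TBP26} K.~Tolotti, R.~Blank-Matthews, and A.~J.~Parzygnat, \emph{Causal confusion in quantum systems: distinguishing direct cause and common cause}, arXiv:2610.10004.

\bibitem{ToHa13} M.~Tomamichel and M.~Hayashi, \emph{A hierarchy of information quantities for finite block length analysis of quantum tasks}, IEEE Trans.\ Inf.\ Theory \textbf{59} (2013), 7693--7710.

\bibitem{Wilde} M.~M.~Wilde, \emph{Quantum information theory}, 2nd ed., Cambridge University Press, 2017.

\bibitem{Wi16} A.~Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Comm.\ Math.\ Phys.\ \textbf{347} (2016), 291--313.

\end{thebibliography}

\end{document}
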